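# Exact resummation of the width expansion of finite Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite nonlinear Bayesian neural networks are often studied through an expansion in inverse widths around their Gaussian limit. This expansion diverges in general, its truncations miss the heavy tails of the prior, and it has been justified only asymptotically. Here, we prove that it determines the finite network. For linear, ReLU, and leaky ReLU networks of any depth, with or without biases and on any finite set of inputs, Borel summing the expansion one layer at a time gives the exact joint prior, evidence, and posterior moments whenever the kernels of the finite network are almost surely invertible. With any amount of preactivation noise, this holds at every width, including width one. When a kernel can lose rank, the resummed series for that layer is accurate up to the exponential rate of this event, and in general no summation method can do better. Finally, for continuous observables, a regrouping of the same terms is exact for all continuous activation functions of linear growth.

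## 1 Introduction

A Bayesian neural network with Gaussian weights becomes a Gaussian process as its hidden layers grow [2, 3]. The limit does not learn representations, and much of the theory of finite networks therefore consists of corrections to it in powers of the inverse widths [4–10]. These corrections can be computed at any depth and for any number of inputs. The available theorems, however, are asymptotic. They do not say whether the series determines a network of a given width.

Zavatone-Veth and Pehlevan [1] raised this issue by questioning whether perturbation theory applies to narrow networks. They solved bias-free linear and ReLU networks on a single input exactly. Their solutions have two features that no truncation of the expansion reproduces: tails that grow heavier with depth and, for ReLU, an atom due to layers with no active units. They left biases, multiple inputs, and posteriors open. In this paper, we ask what the full perturbation series determines in this general setting. We prove the following:

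- The expansion is Borel summable, layer by layer, to the exact finite-width answer whenever the kernels of the network are almost surely invertible (§3.2). This recovers the joint prior, including its heavy tails, as well as the evidence and the posterior (§4.1). Neither the depth nor the number of inputs needs to be small relative to the width.

- Loss of rank is the only obstruction. If a layer of width $n$ loses rank with probability $e^{-(S+o(1))n}$, then its series determines the answer to within $e^{-(S-o(1))n}$, and this exponent is optimal (§3.3). For a ReLU layer without biases, $S=\log 2$.

- Grouped in a different way, the same terms sum to the exact value of every continuous observable. This holds at all widths and for all continuous activation functions of linear growth, including ReLU without noise (§4.2).

The two features found in [1] are thus of different kinds. Resummation restores the heavy tails, whereas dead layers are invisible to the coefficients of the expansion.

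## 2 Preliminaries

In this section, we define the model, its expansion, and the summation method. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\succeq$ for the semidefinite order.

Consider a fully-connected network of depth $d$ with Gaussian weights and biases, evaluated on $P$ inputs. Let $H_\ell\in\mathbb R^{n_\ell\times P}$ be its preactivations at layer $\ell$. The rows of $H_1$ are i.i.d. $\mathcal N(0,K_1)$, where the input kernel $K_1\succeq0$ may be singular. Given the earlier layers, the rows of $H_{\ell+1}$ are i.i.d. $\mathcal N(0,\Sigma_{\ell+1})$, with kernel
$$\Sigma_{\ell+1}=B_{\ell+1}+\frac1{n_\ell}\phi_\ell(H_\ell)^\top\phi_\ell(H_\ell)\qquad(\ell=1,\dots,d-1).\tag{1}$$
We absorb the weight variances into $\phi_\ell$, and we allow any $B_\ell\succeq0$. Biases of variance $\sigma_b^2$ give $B_\ell=\sigma_b^2\mathbf 1\mathbf 1^\top$. Independent Gaussian noise of variance $\epsilon$ on each entry of $H_\ell$ adds $\epsilon I$. Except in §4.2, we take
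$$\phi_\ell(x)=\alpha_\ell^+\max\{x,0\}+\alpha_\ell^-\min\{x,0\}$$
with arbitrary real slopes.

For a polynomially bounded Borel function $g$ on $\mathbb R^{k\times P}$, let $G_g(\Sigma)=\mathbb E\,g(H)$, where the rows of $H$ are i.i.d. $\mathcal N(0,\Sigma)$. Let $(T_{\ell,n}F)(K)$ be the mean of $F(\Sigma_{\ell+1})$ when $H_\ell$ has $n$ i.i.d. $\mathcal N(0,K)$ rows. The prior mean of an observable $O$ is then
$$\mathbb E\,O(H_d)=(T_{1,n_1}\cdots T_{d-1,n_{d-1}}G_O)(K_1).\tag{2}$$

To expand (2), let $z\sim\mathcal N(0,K)$ and define
$$\Psi_\ell(K)=B_{\ell+1}+\mathbb E\,\phi_\ell(z)\phi_\ell(z)^\top,\qquad
\Lambda_\ell(Q;K)=\tfrac12\operatorname{tr}B_{\ell+1}Q-\log\mathbb E\,e^{-\phi_\ell(z)^\top Q\phi_\ell(z)/2}.$$
The operator $T_{\ell,n}$ maps $\Sigma\mapsto e^{-\operatorname{tr}Q\Sigma/2}$ to
$$e^{-n\Lambda_\ell(Q/n;K)}=e^{-\operatorname{tr}Q\Psi_\ell(K)/2}\sum_{m\ge0}p_{\ell,m}(Q;K)\,n^{-m},\tag{3}$$
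where the Taylor expansion in $1/n$ defines polynomials $p_{\ell,m}$ in $Q$ of degree at most $2m$. Formally, then, $T_{\ell,n}=\sum_m n^{-m}D_{\ell,m}$ with
$$(D_{\ell,m}F)(K)=\big[p_{\ell,m}(-2\nabla;K)F\big]\big(\Psi_\ell(K)\big).\tag{4}$$
The *width expansion* of (2) is the formal series
$$\sum_{m_1,\dots,m_{d-1}\ge0}\frac{(D_{1,m_1}\cdots D_{d-1,m_{d-1}}G_O)(K_1)}{n_1^{m_1}\cdots n_{d-1}^{m_{d-1}}}.\tag{5}$$
This is the usual Edgeworth or Feynman diagram expansion [5, 6, 8]. Its coefficients are built from Gaussian integrals at the infinite-width kernels $K_{\ell+1}=\Psi_\ell(K_\ell)$. As is standard [8–10], we assume throughout that $K_2,\dots,K_d$ are invertible, so that all the required derivatives exist.

The *Borel transform* of a series $\sum_m a_mn^{-m}$ is $b(u)=\sum_m a_mu^m/m!$. Suppose that $b$ converges near zero and continues analytically along $[0,\infty)$. The *Borel sum* at $n$ is
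$$n\int_0^\infty e^{-nu}\,b(u)\,du,\tag{6}$$
provided that the integral converges absolutely. It depends only on the coefficients $a_m$ and on $n$.

Finally, we call a Borel function $g$ *admissible* if, for each $h$, the map $\lambda\mapsto g(\sqrt\lambda\,h)$ on $(0,\infty)$ extends to a holomorphic function $g_\lambda(h)$ on $\operatorname{Re}\lambda>0$, and if for some integer $p\ge0$ we have $|g_\lambda(h)|\le C(1+\|h\|)^p$ locally uniformly in $\lambda$. Polynomials, indicators of cones, Gaussian likelihoods, and logistic likelihoods are admissible, as are their products.

## 3 Exact resummation for finite deep networks

We now state our main results. The proofs are given in Appendices A–D.

### 3.1 Two-layer networks

We begin with an example that can be computed by hand. Take one input, one output, one hidden layer of width $n$, $K_1=1$, and $B_2=0$. The observable $O(h)=\sqrt{\pi/2}\,|h|$ has mean $\mathbb E\sqrt{\Sigma_2}$. The function $\Lambda(t)=\Lambda_1(t;1)$ increases from $0$ to $S=-\log\mathbb P(\phi_1(z)=0)$; let $t(u)$ be its inverse. Using $\sqrt x=(2\pi)^{-1/2}\int_0^\infty(1-e^{-tx/2})t^{-3/2}dt$ and integrating by parts, we get
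$$\mathbb E\sqrt{\Sigma_2}=\sqrt{\frac{2n}\pi}\int_0^Se^{-nu}\frac{w(u)}{\sqrt u}\,du,\qquad w(u)=\sqrt{\frac u{t(u)}}.\tag{7}$$

For a linear network, $S=\infty$ and $w(u)=\sqrt{u/(e^{2u}-1)}$. For a ReLU network, $S=\log2$ and $w(u)=(1-e^u/2)\sqrt{u/(e^u-1)}$. In both cases $w$ has a finite radius of convergence, so the expansion of (7) diverges factorially. Its Borel transform is
$$b(u)=\frac{\sqrt2}\pi\int_0^1\frac{w(us)}{\sqrt{s(1-s)}}\,ds,$$
which is analytic along $[0,\infty)$. The Borel sum is therefore (7) with $S$ replaced by $\infty$.

For the linear network, this is exact at every width. For the ReLU network, the true value exceeds the Borel sum by
$$\sqrt{\frac{2n}\pi}\int_{\log2}^\infty e^{-nu}\frac{e^u/2-1}{\sqrt{e^u-1}}\,du\sim\sqrt{\frac2\pi}\,n^{-3/2}\,2^{-n}.\tag{8}$$
The factor $2^{-n}$ is the probability that $\Sigma_2=0$.

### 3.2 General deep networks

For deep nonlinear networks on several inputs, we have no closed formula like (7) to work from. The behavior in the example nonetheless persists.

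**Theorem 1.** *Fix widths $n_1,\dots,n_d$ for which $\Sigma_2,\dots,\Sigma_d$ are almost surely invertible, and let $O$ be admissible. Borel sum the series (5) over $m_{d-1}$ at $n_{d-1}$, then over $m_{d-2}$ at $n_{d-2}$, and so on down to $m_1$. Each of these sums exists, and the result is exactly $\mathbb E\,O(H_d)$.*

The hypothesis holds in the following cases, among others.

1. **Linear and leaky ReLU networks**, with or without biases, when $K_1$ is invertible and each hidden width is at least $P$. Indeed, the rows of $\phi_\ell(H_\ell)$ then have a conditional density, so they almost surely span $\mathbb R^P$.
2. **All networks with $B_2,\dots,B_d\succ0$**, for any inputs and any widths. This includes ReLU networks with biases on one input, and ReLU networks on any number of inputs with arbitrarily small preactivation noise.

The hypothesis cannot be dropped. If $n_d\ge P$, the admissible observable $O(H)=\mathbf 1\{\operatorname{rank}H=P\}$ has $G_O=1$ on positive definite matrices. Its expansion is therefore that of the constant $1$, while its mean is the probability that $\Sigma_d$ is invertible. If this probability is less than one, no summation method can be correct for both observables. In particular, without biases, the threshold $P$ in case 1 is sharp.

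The proof continues one layer at a time to complex width. The characteristic function of a single neuron's contribution to the next layer is positive, so it can be raised to a complex power $n$. The normalization $n^{-1/2}$ is harder to continue, as it would move the argument of that function far from the real domain, where we cannot exclude zeros. We use homogeneity to pass almost all of the phase of $n^{-1/2}$ to the following layers. These already have integer widths, and can absorb it because they average over a Gaussian. The small phase that remains gives exponential damping in $\operatorname{Im}n$. Invertibility of the kernel makes these estimates uniform at high frequencies.

### 3.3 Deep ReLU networks and loss of rank

A ReLU layer without noise can lose rank at any width. To measure this, let $z\sim\mathcal N(0,K_\ell)$ and define $S_\ell\in(0,\infty]$ by
$$e^{-S_\ell}=\max\big\{\mathbb P(v\cdot\phi_\ell(z)=0):v\in\ker B_{\ell+1},\ v\ne0\big\},\tag{9}$$
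where an empty maximum is zero. The maximum is attained because, by piecewise linearity, the probability takes finitely many values. If $S_\ell<\infty$ and $H_\ell$ has $n$ i.i.d. $\mathcal N(0,K_\ell)$ rows, then $\Sigma_{\ell+1}$ is singular with probability at least $e^{-S_\ell n}$ and at most $e^{-(S_\ell-o(1))n}$ (Lemma 9).

We isolate the effect of layer $\ell$ by keeping the later layers at arbitrary finite widths and the earlier layers at any fixed order of the expansion:
$$A(n)=(D_{1,m_1}\cdots D_{\ell-1,m_{\ell-1}}\,T_{\ell,n}\,T_{\ell+1,n_{\ell+1}}\cdots T_{d-1,n_{d-1}}G_O)(K_1).\tag{10}$$

**Theorem 2.** *Let $O$ be admissible, and let $b$ be the Borel transform of the series obtained from (10) by expanding $T_{\ell,n}$. Then $b$ converges near zero and continues analytically along $[0,S_\ell)$. For every $0<r<S_\ell$,*
$$A(n)=n\int_0^re^{-nu}\,b(u)\,du+\mathcal O(e^{-rn})\qquad(n\to\infty).$$

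The range of $r$ is optimal. Take $\ell=d-1$, all earlier orders zero, and the rank observable above. Then $b=1$ and $1-A(n)\ge e^{-S_\ell n}$, so the conclusion fails for every $r>S_\ell$. Equation (8) shows the same failure for a continuous observable.

For ReLU with $K_\ell$ invertible, the event $v\cdot\phi_\ell(z)=0$ almost surely means that $z_a<0$ whenever $v_a\neq0$. Without noise, it follows that
$$S_\ell=\log2\quad\text{without biases},\qquad S_\ell=\log\frac{2\pi}{\pi-\vartheta_\ell}\quad\text{with biases and }P\ge2,$$
where $\vartheta_\ell$ is the smallest angle between two inputs in the kernel $K_\ell$. The first value is the rate of the dead layers that produce the atom in [1]. It does not depend on the depth or on the number of inputs.

## 4 Consequences and extensions

### 4.1 Priors, tails, and posteriors

The observables $O_y(H)=e^{-\|H-y\|^2/2}$ are admissible. Their means give the convolution of the prior with a Gaussian, which determines the prior. Under the hypothesis of Theorem 1, the width expansion therefore determines the whole joint law of the outputs.

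For a bias-free linear network on one nonzero input, the hypothesis holds at all widths. The law recovered is then the Meijer $G$-function prior of [1], whose tails are heavier than Gaussian. Every truncation of the series, in contrast, is a Gaussian density times a polynomial.

Now let the $P$ inputs include both training and test points, and let $L(H_d)$ be a Gaussian or logistic likelihood of the training labels. The evidence is $\mathbb E\,L$, and the posterior mean of a polynomial $f$ of the outputs is $\mathbb E[fL]/\mathbb E\,L$. Both $L$ and $fL$ are admissible. Thus the exact evidence is an iterated Borel sum, and every moment of the predictive posterior is a ratio of two such sums.

### 4.2 General activation functions

The individual terms of the expansion carry more information than their totals at each order. Let $\tilde D_{\ell,j}$ collect the terms of $\sum_mn_\ell^{-m}D_{\ell,m}$ that differentiate $F$ exactly $j$ times. This is a finite sum, since every monomial of $p_{\ell,m}$ has degree greater than $m$ when $m\ge1$. Comparing terms of degree $j$ in (3) gives
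$$(\tilde D_{\ell,j}F)(K)=\frac1{j!}\,\mathbb E\,F^{(j)}\big(\Psi_\ell(K)\big)\big[\Sigma_{\ell+1}-\Psi_\ell(K)\big]^{\otimes j},\tag{11}$$
where $H_\ell$ has i.i.d. $\mathcal N(0,K)$ rows. We define the *Abel–Borel sum* of $\sum_jc_j$ as the limit, as $x\downarrow1$, of the Borel sum of $\sum_jc_jx^{-j}$ at $x$.

**Theorem 3.** *Let each $\phi_\ell$ be continuous with $|\phi_\ell(x)|\le C(1+|x|)$, let $K_2,\dots,K_d$ be invertible, and let $O$ be continuous and polynomially bounded. For all widths, the series*
$$\sum_{j_1,\dots,j_{d-1}\ge0}(\tilde D_{1,j_1}\cdots\tilde D_{d-1,j_{d-1}}G_O)(K_1),$$
*Abel–Borel summed over $j_{d-1}$ first and $j_1$ last, equals $\mathbb E\,O(H_d)$.*

This covers tanh, GELU, and ReLU without noise. The proof, in Appendix E, is much easier than that of Theorem 1, because all widths remain integers throughout.

## 5 Related work

Leading finite-width corrections were computed by Antognini [4] and Yaida [5], and were developed into theories of inference and representation learning in [6, 7]. Hanin [8] proved that the expansion is asymptotic to all orders. Celli [9] obtained total variation errors of order $n^{-m}$ for each fixed $m$, together with matching lower bounds and an application to posteriors. Nica and Ortmann [10] gave explicit recursions with error $\mathcal O(n^{-2})$. Estimates of this kind cannot distinguish quantities that differ by $e^{-\sqrt n}$, so they do not identify the value at any fixed width. Taylor expansions in the kernel fluctuation, as in (11), underlie [8–10]; only their summation in Theorem 3 is new.

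Besides [1], exact finite-width formulas are known for single-input ReLU priors [11] and for inference in deep linear networks [12, 13]. Those works solve particular models directly. To our knowledge, summability of the width expansion has not previously been established for deep nonlinear networks.

Our question has a classical analogue. The perturbation series of the anharmonic oscillator diverges [14], but is Borel summable to the true energy [15]. Complex rescaling is a basic tool there as well. Borel summability in $1/N$ is known for quartic $O(N)$ vector models [16, 17], using intermediate-field representations in which $N$ is an explicit parameter. Our summation lemma is the Nevanlinna–Sokal theorem [18], together with a variant obtained by adapting Sokal's proof. Our frequency decomposition is a continuous version of the Littlewood–Paley decomposition on symmetric cones [19]. The threshold in case 1 is the familiar condition $n>P-1$ for a Wishart density to exist [20].

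## 6 Conclusions

We have shown that the divergent expansion around infinite width determines finite linear, ReLU, and leaky ReLU networks exactly unless a kernel can lose rank, and we have found the sharp exponential accuracy when it can. These results have several limitations. The widths are treated as separate variables and summed in a fixed order; we do not know whether the one-variable series obtained by setting them all equal has the correct Borel sum. Theorems 1 and 2 rely on homogeneous activations. Finally, we do not bound the number of coefficients needed for a given numerical accuracy. Such a bound would be the next step towards a practical method of inference in narrow networks.

---

# Supplemental Information

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on all fixed data, but not on the expansion variable or the order of expansion.

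## A Analytic tools

### A.1 A summation lemma

**Lemma 4.** *Let $x_0>0$. Let $Z_\pm$ be holomorphic near the quadrants $\{\operatorname{Re}n\ge x_0,\ \pm\operatorname{Im}n\ge0\}$, and suppose that in these quadrants*
$$\Big|Z_\pm(n)-\sum_{m<N}a_mn^{-m}\Big|\le C^{N+1}N!\,|n|^{-N}\qquad(N\ge0).\tag{A.1}$$

*(i) If $Z_+=Z_-$ on $[x_0,\infty)$, then the series has Borel sum $Z_+(x)$ at every $x>x_0$.*

*(ii) Suppose that both functions are holomorphic near $\{\operatorname{Re}n\ge x_0,\ |\operatorname{Im}n|\le1\}$, and that $Z_+-Z_-=\mathcal O(e^{-s\operatorname{Re}n})$ there. Then $b$ continues along $[0,s)$, and for $r<s$,*
$$Z_+(x)=x\int_0^re^{-xu}b(u)\,du+\mathcal O(e^{-rx})\qquad(x\to\infty).$$

*Proof.* Note that (A.1) gives $|a_m|\le C^{m+1}m!$. After subtracting a constant, we may assume that $a_0=0$. Let $Z$ equal $Z_\pm$ in the respective quadrants, and let $\Delta=Z_+-Z_-$. In case (i), $\Delta=0$ and we set $s=\infty$. For $y\ge x_0$, put
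$$I_y[G]=\frac1{2\pi i}\left(\int_{y-i\infty}^{y+i\infty}Z(n)G(n)\frac{dn}n-\int_y^\infty\Delta(n)G(n)\frac{dn}n\right).$$
Since $Z=\mathcal O(1/|n|)$, Cauchy's theorem in each quadrant shows that $\tilde b(u)=I_y[e^{nu}]$ is independent of $y$ for $0\le u<s$.

Replacing $Z$ by $Z_j=Z-\sum_{m\le j}a_mn^{-m}$ subtracts $\sum_{m\le j}a_mu^m/m!$ from $\tilde b$ and leaves $\Delta$ unchanged. Hence
$$\tilde b^{(j)}(u)=a_j+\frac1{2\pi i}\left(\int_{y-i\infty}^{y+i\infty}Z_j(n)\,n^{j-1}e^{nu}dn-\int_y^\infty\Delta(n)\,n^{j-1}e^{nu}dn\right),$$
where the first integrand is at most $C^{j+2}(j+1)!\,e^{yu}|n|^{-2}$ in modulus. Taking $y=x_0+j$ gives $|\tilde b^{(j)}|\le C_r^{j+1}j!$ on $[0,r]$ for each $r<s$, so $\tilde b$ is analytic. Letting $y\to\infty$ at $u=0$ gives $\tilde b^{(j)}(0)=a_j$. Thus $\tilde b$ continues $b$.

By Fubini's theorem,
$$\int_0^re^{-xu}b(u)\,du=I_{x_0}\Big[\frac1{x-n}+\frac{e^{(n-x)r}}{n-x}\Big].$$
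In case (ii), take $x>x_0+1$ and let the horizontal path pass below $x$ along a unit half circle. We may then treat the two terms separately. In the first, moving $y$ to infinity crosses the pole at $x$ and gives $Z_+(x)/x$. In case (i), the second term tends to zero as $r\to\infty$, and $|b(u)|\le Ce^{x_0u}$ gives absolute convergence. In case (ii), direct estimation on both paths shows that it is $\mathcal O(e^{-rx}/x)$. ∎

### A.2 Later layers are admissible

Let $g$ be polynomially bounded on $\mathbb R^{k\times P}$, and let $R$ be a real $P\times r$ matrix. For $v_1,\dots,v_r>0$,
$$G_g\big(R\operatorname{diag}(v)R^\top\big)=\int_{\mathbb R^{k\times r}}g(\xi R^\top)\prod_{i,j}\frac{e^{-\xi_{ij}^2/(2v_j)}}{\sqrt{2\pi v_j}}\,d\xi.\tag{A.2}$$
The right side is holomorphic for $\operatorname{Re}v_j>0$.

**Lemma 5.** *If $\phi$ has the two-slope form of §2 and $B\succeq0$, then $h\mapsto G_g(B+\phi(h)^\top\phi(h)/n)$ is admissible on $\mathbb R^{n\times P}$.*

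*Proof.* Let $X=\phi(h)^\top\phi(h)/n$. Replacing $h$ by $\sqrt\lambda\,h$ replaces $X$ by $\lambda X$. Diagonalizing simultaneously on the range of $B+X$, we can write $B+X=RR^\top$ and $X=R\operatorname{diag}(x)R^\top$ with $x_j\in[0,1]$. Now use (A.2) with $v_j=1-x_j+\lambda x_j$. If $\lambda$ lies in a compact subset of the right half-plane, then so do the $v_j$, uniformly in $h$. Since $\|R\|\le C(1+\|h\|)$, the required bound follows. ∎

### A.3 A Fourier norm

Fix an admissible $g$ on $\mathbb R^{k\times P}$ with exponent $p$. If $U(q)=\int e^{-i\operatorname{tr}q^\top h}\,\check U(dh)$ for a complex measure $\check U$, set
$$\|U\|_*=\int(1+\|h\|)^p\,|\check U|(dh),\qquad\langle U,g_\lambda\rangle=\int g_\lambda\,d\check U.$$
This norm is submultiplicative. With $J=p+kP$, the Cauchy–Schwarz inequality and Plancherel's theorem give the first estimate below, and a change of variables gives the second:
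$$\|U\|_*\le C\max_{|\beta|\le J}\|\partial^\beta U\|_{L^2},\qquad\|U(\,\cdot\,M^{-1/2})\|_*\le2^{p/2}\|U\|_*\quad(M\succeq I/2).\tag{A.3}$$

By the identity theorem, $g_{s\lambda}(h)=g_\lambda(\sqrt s\,h)$ for $s>0$. Therefore
$$\langle U(\sqrt s\,\cdot),g_\lambda\rangle=\langle U,g_{s\lambda}\rangle.\tag{A.4}$$
For the same reason, $|\langle U,g_\lambda\rangle|\le C\|U\|_*$ uniformly for bounded $\lambda$ in any sector $|\arg\lambda|\le\pi/2-c$.

## B Continuation of one layer to complex width

In this appendix, we fix one layer and drop its index. We are given $\phi$, $B$, a matrix $K\succeq0$ with $\Psi=\Psi(K)\succ0$, and an admissible $g$ on $\mathbb R^{k\times P}$. Let $\mathcal D$ be evaluation at $K$ or, if $K\succ0$, any finite linear combination of derivatives at $K$. We study
$$A(n)=\mathcal DT_nG_g\qquad\text{and}\qquad a_m=\mathcal DD_mG_g.$$
Let $S$ be as in (9), and put $\kappa=\dim\ker B$ and $\nu=\max\{\kappa-1,0\}$.

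Let $R=K^{1/2}$ and $K_E=R(I+E)^{-1}R$ for small symmetric $E$. If $K\succ0$, this is a local analytic chart. In either case, $\mathcal D$ is a finite combination of derivatives in $E$ at $E=0$. We allow complex $E$ with $\|E\|\le\rho$, shrinking $\rho$ finitely many times. By Cauchy's estimate, bounds that are uniform in $E$ survive the application of $\mathcal D$.

### B.1 Estimates on the exponent

Let $y=\phi(Ru)$, and let $du$ be the uniform probability measure on the unit sphere of $\mathbb R^P$. For real $E$ and $Q\succeq0$, homogeneity and polar coordinates give
$$\begin{aligned}\Lambda(Q,E)&:=\Lambda(Q;K_E)=\tfrac12\operatorname{tr}BQ-\log\psi(Q,E),\\ \psi(Q,E)&=\det(I+E)^{1/2}\int\big(1+u^\top Eu+y^\top Qy\big)^{-P/2}du.\end{aligned}\tag{B.1}$$
With principal branches, this formula is holomorphic for complex $(Q,E)$ near the origin. There $\Lambda(0,E)=0$, and
$$\Lambda(Q,E)=\tfrac12\operatorname{tr}\Psi Q+\mathcal O\big(\|Q\|(\|Q\|+\|E\|)\big).\tag{B.2}$$

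Fix $0<\theta\le1/(8P)$. For $Q\succeq0$, write $w=y^\top Qy\ge0$. If $|\arg t|<2\theta$ and $\rho$ is small, the integrand of $\psi(tQ,E)$ has argument at most $1/8$ in modulus. The integral therefore has no cancellation, and $\Lambda(tQ,E)$ is holomorphic in $(t,E)$. For $t$ in a compact subset of this sector, we have, uniformly in $Q\succeq0$,
$$|\psi(tQ,E)|\asymp\psi(Q,0),\qquad|\arg\psi(tQ,E)|\le1,\qquad\Lambda(tQ,E)=\Lambda(tQ,0)+\mathcal O(\rho).\tag{B.3}$$

**Lemma 6.** *(a) For $0<\delta<\delta'<\infty$, there are $c,\rho>0$ such that*
$$\operatorname{Re}\Lambda(e^{-i\theta}Q,E)\ge c\qquad\text{and}\qquad\operatorname{Im}\Lambda(e^{-i\theta}Q,E)\le-c$$
*whenever $Q\succeq0$ and $\delta\le\operatorname{tr}Q\le\delta'$. If $S=\infty$, we may take $\delta'=\infty$.*

*(b) If $S=\infty$, then $\psi(Q,0)\le C(1+\operatorname{tr}BQ)^{P/2}\det(I+Q)^{-1/2}$ for all $Q\succeq0$.*

*Proof.* The nonzero rows of $R$ divide $\mathbb R^P$, up to a null set, into finitely many open convex cones $\mathcal C_\gamma$. On each, $\phi(R\xi)=L_\gamma\xi$ is linear. If $S=\infty$, no nonzero $v\in\ker B$ has $v^\top L_\gamma=0$, so
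$$B+L_\gamma L_\gamma^\top\succeq cI\qquad\text{for all }\gamma.\tag{B.4}$$

For (b), extending each Gaussian integral from its cone to $\mathbb R^P$ gives $\psi(Q,0)\le\sum_\gamma\det(I+QL_\gamma L_\gamma^\top)^{-1/2}$. By (B.4) and the inequality $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\succeq0$,
$$\det(I+Q)\le C\det(I+QB)\det(I+QL_\gamma L_\gamma^\top).$$
Since $\det(I+QB)\le(1+\operatorname{tr}BQ)^P$, this proves (b).

For (a), by (B.3) it suffices to take $E=0$. Put $t=e^{-i\theta}$. Since $|1+tw|\ge1+w\cos\theta$, we have $\operatorname{Re}\Lambda(tQ,0)\ge\Lambda(Q\cos\theta,0)$. The right side is nondecreasing along rays, and is positive for $Q\ne0$ because $\Psi\succ0$. Compactness of $\{Q\succeq0:\operatorname{tr}Q=\delta\}$ gives the first bound for all $\operatorname{tr}Q\ge\delta$.

Next, $-\arg(1+tw)\ge w\sin\theta/(1+w)$, which gives
$$-\operatorname{Im}\Lambda(tQ,0)\ge c\operatorname{tr}BQ+c\,\frac{\int w(1+w)^{-P/2-1}du}{\int(1+w)^{-P/2}du}.\tag{B.5}$$
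This is continuous and positive for $Q\ne0$, which settles the case $\delta'<\infty$.

It remains to treat $S=\infty$ when $\operatorname{tr}BQ\le1$ and $\operatorname{tr}Q$ is large. By (B.4), each $X_\gamma=L_\gamma^\top QL_\gamma$ then has trace at least one. The ratio in (B.5) is $-(2/P)\,\partial_s\log\psi(sQ,0)$ at $s=1$. It is therefore a convex combination of the numbers $P^{-1}\int\xi^\top X_\gamma\xi\,d\pi_\gamma$, where $\pi_\gamma$ is the probability measure on $\mathcal C_\gamma$ with density proportional to $e^{-\xi^\top(I+X_\gamma)\xi/2}$. We bound each from below, dropping the index $\gamma$.

The cone contains a fixed basis of $\mathbb R^P$. Since $\operatorname{tr}X\ge1$, rescaling one basis vector gives $e\in\mathcal C$ with $e^\top Xe=1$ and $\|e\|\le C$. Because $\mathcal C$ is a cone, $\xi^\top(I+X)\xi$ has the $\chi^2_P$ law under $\pi$. The set $\Omega$ on which it is at most $2P$ therefore has $\pi(\Omega)\ge1/2$. For $\xi\in\Omega$, we have $\xi+e\in\mathcal C$, and the density at $\xi+e$ is at least $c$ times that at $\xi$. Integrating
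$$1\le2\,\xi^\top X\xi+2\,(\xi+e)^\top X(\xi+e)$$
over $\Omega$ gives $1/2\le C\int\xi^\top X\xi\,d\pi$. ∎

### B.2 High frequencies

From now on, $Q=q^\top q$ with $q\in\mathbb R^{k\times P}$. The next lemma is what allows narrow layers: its threshold $\nu$ does not depend on the width $k$ of the following layer.

**Lemma 7.** *Let $x>\nu$ and $a>0$, and let $\chi(q)$ be smooth and equal to one outside a compact set. Suppose that, on the support of $\chi$,*
$$|e^{-n\Lambda(tQ,E)}|\le\Gamma\,e^{-a\operatorname{tr}BQ}\det(I+Q)^{-x/2}.$$
*Then $\|\chi\,e^{-n\Lambda(tQ,E)}\|_*\le C\Gamma(1+|n|)^J$, where $C$ is independent of $n$ and $E$ and locally uniform in $t$.*

*Proof.* The measure $d\mu(M)=\det(M)^{-(P+1)/2}dM$ on positive definite matrices is invariant under congruence and inversion. Let $\zeta\ge0$ be a nonzero smooth function on symmetric matrices, invariant under orthogonal conjugation and supported where all eigenvalues lie in $[1/2,2]$. By invariance, we can normalize it so that
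$$\int\zeta\big(M^{-1/2}(I+Q)M^{-1/2}\big)\,d\mu(M)=1\qquad\text{for all }Q\succeq0.$$
Multiplying by $\chi e^{-n\Lambda}$ writes that function as $\int U_M\,d\mu(M)$. On the support of $U_M$ we have $M/2\preceq I+Q\preceq2M$. In particular, only $M\succeq I/2$ contribute.

We estimate $U_M$ in the variable $v=qM^{-1/2}$. The factor $\zeta(M^{-1}+v^\top v)$ has uniformly bounded support and derivatives. The factor $\chi$ is nonconstant on this support only for bounded $M$, so its derivatives are also bounded.

The function $w=\|vM^{1/2}y\|^2$ is quadratic in $v$, and on the support
$$\|M^{1/2}y\|^2\le2(\|y\|^2+w)\le C(1+w).$$
All derivatives of $w$ are therefore $\mathcal O(1+w)$. By (B.1) and (B.3), the derivatives of $\log\psi(tQ,E)$ of orders $1,\dots,J$ are bounded. Those of $\operatorname{tr}BQ$ are $\mathcal O(\operatorname{tr}BM)$. Using both parts of (A.3) and absorbing powers of $\operatorname{tr}BM$ into the exponential, we get
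$$\|U_M\|_*\le C\Gamma(1+|n|)^Je^{-a\operatorname{tr}BM/4}\det(M)^{-x/2}.$$

It remains to integrate over $M\succeq I/2$. Write $M$ in blocks $M_{ij}$ according to $\mathbb R^P=\operatorname{range}B\oplus\ker B$. Put $Y=M_{12}M_{22}^{-1/2}$ and $X=M_{11}-YY^\top$. Then $X\succeq I/2$, $M_{22}\succeq I/2$, and
$$\det M=\det X\det M_{22},\qquad\operatorname{tr}BM\ge c(\operatorname{tr}X+\|Y\|^2),\qquad dM=\det(M_{22})^{(P-\kappa)/2}dX\,dY\,dM_{22}.$$
The integrals over $X$ and $Y$ converge. If $\kappa\ge1$, what remains is an integral over $\kappa\times\kappa$ matrices,
$$\int_{M_{22}\succeq I/2}\det(M_{22})^{-(x+\kappa+1)/2}dM_{22}=\int_{0\prec V\preceq2I}\det(V)^{(x-\kappa-1)/2}dV.$$
By comparison with the normalizing integral of the Wishart density, this is finite for $x>\kappa-1$. ∎

### B.3 The continuation and its expansion

Let $\eta(q)$ be a smooth compactly supported function equal to one on $\|q\|\le1$. If $S=\infty$, we also allow $\eta\equiv1$. Define
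$$W_\eta(n,t,\lambda,E)=\big\langle\eta\,e^{-n\Lambda(tQ,E)},g_\lambda\big\rangle$$
for $|\arg t|<2\theta$, $\operatorname{Re}(nt)>0$, and $\operatorname{Re}\lambda>0$. If $\eta\equiv1$, we also require $\operatorname{Re}n>\nu$.

This function is holomorphic. For compactly supported $\eta$, this follows from (A.3). For $\eta\equiv1$, (B.3) and Lemma 6(b) verify the hypothesis of Lemma 7 locally uniformly. The integral of the holomorphic pieces $U_M$ then converges locally uniformly in norm.

By (A.4), $W_\eta(n,st,\lambda/s,E)=W_{\eta(\cdot/\sqrt s)}(n,t,\lambda,E)$ for $s>0$. Differentiating at $s=1$ gives $(t\partial_t-\lambda\partial_\lambda)W_\eta=-\tfrac12W_{q\cdot\nabla\eta}$. For $|\arg n|\le\pi/4$ and $|\vartheta|\le\theta$, it follows that
$$\frac d{d\vartheta}W_\eta(n,e^{-i\vartheta},e^{i\vartheta}/n,E)=\frac i2\,W_{q\cdot\nabla\eta}(n,e^{-i\vartheta},e^{i\vartheta}/n,E).\tag{B.6}$$
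We set
$$Z_\pm(n)=\mathcal DW_\eta(n,e^{\mp i\theta},e^{\pm i\theta}/n,\cdot\,).$$

**Proposition 8.** *Let $x_0>0$, with $x_0>\nu$ if $\eta\equiv1$. Then $Z_\pm$ satisfy (A.1) with $a_m=\mathcal DD_mG_g$.*

*Proof.* We treat $Z_+$, as the argument for $Z_-$ is symmetric. Let $t=e^{-i\theta}$, $\operatorname{Re}n\ge x_0$, and $\operatorname{Im}n\ge0$. The unit complex number $\omega=nt/|n|$ satisfies $\operatorname{Re}\omega\ge\sin\theta$.

*The expansion.* For $v\in\mathbb R^{k\times P}$, put
$$f(x,v)=\exp\big(-\Lambda(x\omega\,v^\top v,E)/x\big),\qquad r(v)=\delta_0(1+\|v\|)^{-2}.$$
By (B.2), we can choose $\delta_0\le1$ and $\rho$ so that $f(x,v')$ is holomorphic and bounded by $Ce^{-c\|v\|^2}$ for complex $|x|\le r(v)$ and $\|v'-v\|\le1$. Let $f_m(v)$ be its Taylor coefficients in $x$. For $|\beta|\le J$, Cauchy's estimates give
$$|\partial^\beta f_m|\le Cr(v)^{-m}e^{-c\|v\|^2},\qquad\Big|\partial^\beta\Big(f-\sum_{m<N}x^mf_m\Big)\Big|\le C\Big(\frac{|x|}{r(v)}\Big)^Ne^{-c\|v\|^2},\tag{B.7}$$
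where the second bound holds for $|x|\le r(v)/2$. We also have
$$r(v)^{-N}e^{-c\|v\|^2/2}\le C^{N+1}N!.\tag{B.8}$$

For real $E$, (3) shows that $f_m(v)=e^{-\omega\operatorname{tr}v^\top v\Psi(K_E)/2}\,p_m(\omega v^\top v;K_E)$. The pairing $\langle f_m,g_{1/\omega}\rangle$ is holomorphic for $\operatorname{Re}\omega>0$. By (A.4), it is constant for $\omega>0$, and hence throughout that half-plane. Since $G_g(\Sigma)=\langle e^{-\operatorname{tr}v^\top v\Sigma/2},g\rangle$, its value at $\omega=1$ is $(D_mG_g)(K_E)$. Thus
$$\mathcal D\langle f_m,g_{1/\omega}\rangle=a_m,$$
and $|a_m|\le C^{m+1}m!$ by (A.3), (B.7), and (B.8). This already gives (A.1) for bounded $|n|$, so we assume that $|n|\ge8/\delta_0$.

*Low frequencies.* Let $\delta=\delta_0/16$. Let $\eta_0$ be smooth, equal to one for $\|q\|^2\le\delta$, and zero for $\|q\|^2\ge2\delta$. By (A.4),
$$\big\langle\eta_0\,e^{-n\Lambda(tQ,E)},g_{1/(nt)}\big\rangle=\big\langle\eta_0(v/\sqrt{|n|})\,f(1/n,v),\,g_{1/\omega}\big\rangle.$$
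On the support of the rescaled cutoff we have $1/|n|\le r(v)/2$, so the second bound in (B.7) applies. Where the cutoff differs from one, we have $|n|r(v)\le16$, so $(|n|r(v))^{-m}\le16^{N-m}(|n|r(v))^{-N}$ for $m<N$. Combining the two bounds in (B.7) with (B.8) gives
$$\Big|\partial^\beta\Big(\eta_0(v/\sqrt{|n|})\,f(1/n,v)-\sum_{m<N}n^{-m}f_m(v)\Big)\Big|\le C^{N+1}N!\,|n|^{-N}e^{-c\|v\|^2/2}.$$
By (A.3), the low-frequency part of $Z_+$ satisfies (A.1).

*High frequencies.* On the support of $\eta-\eta_0$, Lemma 6(a) gives
$$\operatorname{Re}\big(n\Lambda(tQ,E)\big)\ge x_0\operatorname{Re}\Lambda(tQ,E)+c\,|n-x_0|.$$
It follows that
$$\|(\eta-\eta_0)e^{-n\Lambda(tQ,E)}\|_*\le C(1+|n|)^Je^{-c|n|}.$$
For compactly supported $\eta$, this uses (A.3). For $\eta\equiv1$, it uses (B.3), Lemma 6(b), and Lemma 7 with $x=x_0$. The right side is at most $C^{N+1}N!\,|n|^{-N}$ for every $N$. ∎

## C Proof of exact summability

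We first prove the one-layer statement. In the setting of Appendix B, let
$$\Sigma=B+\frac1n\sum_{i=1}^n\phi(z_i)\phi(z_i)^\top,$$
and suppose that $\Sigma$ is almost surely invertible when the $z_i$ are i.i.d. $\mathcal N(0,K)$. Then $S=\infty$. Counting ranks gives $n\ge\kappa$, so $n>\nu$.

Take $\eta\equiv1$ and $x_0\in(\nu,n)$. The right side of (B.6) vanishes, so
$$Z_+(x)=Z_-(x)=\mathcal DW_1(x,1,1/x,\cdot\,)\qquad(x\ge x_0).$$
At the integer $n$ and for real $E$,
$$e^{-n\Lambda(q^\top q,E)}=\mathbb E\,e^{-n\operatorname{tr}q\Sigma q^\top/2},\qquad z_i\sim\mathcal N(0,K_E).\tag{C.1}$$
This is the characteristic function of $\sqrt n\,H$, where $H$ is the next layer's preactivation matrix. Hence $W_1(n,1,1/n,E)=(T_nG_g)(K_E)$, and $Z_+(n)=A(n)$. By Proposition 8 and Lemma 4(i), the series $\sum_m(\mathcal DD_mG_g)\,n^{-m}$ has Borel sum $\mathcal DT_nG_g$ at $n$.

*Proof of Theorem 1.* We check that this statement applies to every layer, with $K=K_\ell$ and $n=n_\ell$. For $\ell=1$, this is the hypothesis on $\Sigma_2$. For $\ell\ge2$, invertibility of $\Sigma_\ell$ makes the law of $H_\ell$ equivalent to Lebesgue measure. The set of $H_\ell$ for which (1) is singular is therefore Lebesgue null. It remains null when the rows are drawn from $\mathcal N(0,K_\ell)$.

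Let $g_d=O$ and $g_\ell(h)=G_{g_{\ell+1}}(B_{\ell+1}+\phi_\ell(h)^\top\phi_\ell(h)/n_\ell)$. These functions are admissible by Lemma 5, and $T_{\ell,n_\ell}G_{g_{\ell+1}}=G_{g_\ell}$. Suppose that summing over the indices after $m_\ell$ has produced the coefficients
$$(D_{1,m_1}\cdots D_{\ell,m_\ell}G_{g_{\ell+1}})(K_1),$$
as is trivially the case for $\ell=d-1$. For fixed $m_1,\dots,m_{\ell-1}$, the functional
$$\mathcal DU=(D_{1,m_1}\cdots D_{\ell-1,m_{\ell-1}}U)(K_1)\tag{C.2}$$
is a finite combination of derivatives of $U$ at $K_\ell$, by (4) and the chain rule. For $\ell=1$, it is evaluation at $K_1$. The Borel sum over $m_\ell$ therefore exists and equals $\mathcal DG_{g_\ell}$, which continues the induction. The last step gives $G_{g_1}(K_1)=\mathbb E\,O(H_d)$. ∎

## D Proof of the exponential error bound

We keep the notation of Appendices B and C, with no assumption on $S$.

**Lemma 9.** *For each $0<s<S$, there are $\tau,C>0$ such that $\mathbb P(\lambda_{\min}(\Sigma)<\tau)\le Ce^{-sn}$ for all $n$.*

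*Proof.* A unit vector $v\notin\ker B$ has a neighborhood in the sphere on which $e^\top\Sigma e\ge e^\top Be$ is bounded below. For a unit vector $v\in\ker B$, consider
$$\mathbb E\exp\Big(-a\inf_{e\in\mathcal U}(e\cdot\phi(z))^2\Big).$$
As the neighborhood $\mathcal U$ shrinks to $v$ and then $a\to\infty$, this tends to $\mathbb P(v\cdot\phi(z)=0)<e^{-s}$. Choose $a$, $\mathcal U$, and $\tau>0$ so that it is at most $e^{-s-a\tau}$. Independence and Markov's inequality give $\mathbb P(\inf_{e\in\mathcal U}e^\top\Sigma e<\tau)\le e^{-sn}$. Finitely many neighborhoods of these two kinds cover the sphere. ∎

*Proof of Theorem 2.* By Lemma 5 and (C.2), the quantity (10) has the form $\mathcal DT_nG_g$. Fix $r<s_1<s_2<s_3<S$, and take $\tau$ from Lemma 9 with $s=s_3$. Taking $n$-th roots in (C.1) and letting $n\to\infty$ shows that
$$\Lambda(Q,0)\ge\min\{s_3,\tau\|q\|^2/2\}.$$
Choose $r_0\ge1$ with $\tau r_0^2\ge4s_3$, and a compactly supported $\eta$ equal to one on $\|q\|\le r_0$. By compactness, we can take $\theta$ and $\rho$ so small that $\operatorname{Re}\Lambda(e^{-i\vartheta}Q,E)\ge s_2$ on the support of $\nabla\eta$ for all $|\vartheta|\le\theta$. Integrating (B.6) and using (A.3) gives
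$$Z_\pm(n)=\mathcal DW_\eta(n,1,1/n,\cdot\,)+\mathcal O(e^{-s_1\operatorname{Re}n})\qquad(\operatorname{Re}n\ge1,\ |\operatorname{Im}n|\le1).\tag{D.1}$$
Proposition 8 and Lemma 4(ii) now show that $b$ continues along $[0,s_1)$, and that the truncated Borel integral equals $Z_+(n)+\mathcal O(e^{-rn})$.

It remains to remove the cutoff at integer $n$. Write $z_i=R\xi_i$ with $\xi_i$ standard Gaussian, and let
$$w_E=\prod_{i=1}^n\det(I+E)^{1/2}e^{-\xi_i^\top E\xi_i/2}.\tag{D.2}$$
For real $E$, this weight changes the covariance of the $z_i$ to $K_E$. By (C.1),
$$A(n)-\mathcal DW_\eta(n,1,1/n,\cdot\,)=\mathbb E[(\mathcal Dw_E)\,Y],\qquad Y=\big\langle(1-\eta)e^{-n\operatorname{tr}q\Sigma q^\top/2},g_{1/n}\big\rangle.$$

The Gaussian factor has $\|\cdot\|_*$-norm at most $C(1+n\|\Sigma\|)^{p/2}$, and $\|1-\eta\|_*<\infty$. When $\Sigma\succeq\tau I$, we can also split off the factor $(1-\eta)e^{-n\tau\|q\|^2/2}$, whose norm is at most $Ce^{-n\tau r_0^2/4}$ by (A.3). Submultiplicativity gives
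$$|Y|\le C(1+n\|\Sigma\|)^{p/2}\big(\mathbf 1\{\lambda_{\min}(\Sigma)<\tau\}+e^{-s_3n}\big).$$
The factor $\mathcal Dw_E$ is a fixed polynomial in $n$ and $\sum_i\xi_i\xi_i^\top$. Each of its moments, and each moment of $n\|\Sigma\|$, grows at most polynomially in $n$. Lemma 9 and Hölder's inequality, with exponent close to one on the indicator, give $\mathbb E[(\mathcal Dw_E)Y]=\mathcal O(e^{-s_1n})$. Together with (D.1), this shows that $A(n)=Z_+(n)+\mathcal O(e^{-s_1n})$. Since $r<S$ was arbitrary, the theorem follows. ∎

## E Proof for general activation functions

*Proof of Theorem 3.* The functions $g_\ell$ of Appendix C are now continuous and polynomially bounded. By the same induction, it suffices to show that $\sum_j\mathcal D\tilde D_jF$ has Abel–Borel sum $\mathcal DT_nF$ when $F=G_g$ for such a function $g$. The width $n$ is fixed.

The function $F$ is continuous on positive semidefinite matrices. Through the Gaussian density, it extends holomorphically to complex symmetric $X$ with $\operatorname{Re}X\succ0$. Diagonalizing $\operatorname{Re}X$ and $\operatorname{Im}X$ simultaneously and using (A.2) with $v_j=1+iy_j$, we find that for some $N_0$,
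$$|F(X)|\le C(1+\|X\|)^{N_0}\quad\text{if }\operatorname{Re}X\succeq cI\ \text{ or }\ {-\operatorname{Re}X}\preceq\operatorname{Im}X\preceq\operatorname{Re}X.\tag{E.1}$$
Indeed, $|y_j|\le\|X\|/c$ in the first case, and $|y_j|\le1$ in the second.

Let $\Psi_E$ be the holomorphic extension of $\Psi(K_E)$. With $w_E$ as in (D.2), put
$$V(\varepsilon,E)=\mathbb E\big[w_E\,F\big((1-\varepsilon)\Psi_E+\varepsilon\Sigma\big)\big].$$
Fix $x_0>1$, and suppose that $\operatorname{Re}(1/\varepsilon)\ge x_0$. Then $\operatorname{Re}\varepsilon\ge0$ and $|\varepsilon|\le1/x_0$. For small $\rho$, the argument of $F$ thus has real part at least $cI$ along the whole segment from $0$ to $\varepsilon$. By Taylor's formula, Cauchy's estimates, and (E.1), the remainder after $N$ terms in $\varepsilon$ is at most
$$C^{N+1}|\varepsilon|^N\,\mathbb E\big[|w_E|(1+\|\Sigma\|)^{N+N_0}\big]\le C^{N+1}N!\,|\varepsilon|^N,$$
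because $\|\Sigma\|\le C(1+\sum_i\|\xi_i\|^2)$. For real $E$, the Taylor coefficients are $(\tilde D_jF)(K_E)$, by (11). The function $V$ is holomorphic in this region, and $x_0>1$ is arbitrary. By Lemma 4(i), the series $\sum_j(\mathcal D\tilde D_jF)x^{-j}$ has Borel sum $\mathcal DV(1/x,\cdot\,)$ at every $x>1$.

Finally, let $\varepsilon\in(0,1)$ be real. On a complex neighborhood of $E=0$ that does not depend on $\varepsilon$, the argument of $F$ satisfies the second condition in (E.1). The holomorphic functions $V(\varepsilon,\cdot\,)$ are therefore uniformly bounded there. For real $E$, dominated convergence gives $V(\varepsilon,E)\to(T_nF)(K_E)$ as $\varepsilon\uparrow1$. By Vitali's theorem, all derivatives at $E=0$ converge as well, so $\mathcal DV(\varepsilon,\cdot\,)\to\mathcal DT_nF$. ∎
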